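# Summability of residuals and objective gaps in a strongly convergent splitting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity forward–backward algorithm of Cho, Qin and Wang with constant step size and relaxation parameters, and with nonincreasing viscosity weights satisfying $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Without the viscosity term, its two residuals are square-summable and, in convex minimization, its objective gaps are summable. We prove that both properties survive, for nonlinear operators and summable errors, if $\alpha_n=O(1/n)$ and the contraction is a gradient. On an infinite-dimensional Hilbert space, the first condition is necessary for every contraction, and the second is necessary for every affine contraction. Thus any nonzero skew part, however small, makes each series diverge for a suitable problem, whichever such weights are used.

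**Keywords:** maximal monotone operator; viscosity approximation; strict pseudocontraction; forward–backward splitting; summability

## 1 Introduction and preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$.

A mapping $f:C\to C$ is a *contraction* if it has a Lipschitz constant $\ell<1$. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.$$
A mapping $S:C\to C$ is *$\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if $I-S$ is $\frac{1-\kappa}2$-inverse-strongly monotone. Its fixed point set is $F(S)$. For a maximal monotone operator $B$ we write $J_r=(I+rB)^{-1}$.

A continuous mapping $G:C\to H$ is a *gradient*, with *potential* $N:C\to\mathbb R$, if
$$N(y)-N(x)=\int_0^1\langle G(x+s(y-x)),y-x\rangle\,ds,\qquad x,y\in C.$$
Constant mappings are gradients. A continuous affine mapping $x\mapsto Qx+c$ on $H$ is a gradient exactly when $Q=Q^*$.

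To find a point of $\Omega=F(S)\cap(A+B)^{-1}(0)$, Cho, Qin and Wang [1] introduced the iteration
$$\begin{cases}z_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ y_n=J_r(z_n-rAz_n+e_n),\\ x_{n+1}=\beta x_n+(1-\beta)\big(\gamma y_n+(1-\gamma)Sy_n\big),\end{cases}\qquad x_0\in C.\tag{1.1}$$
They allow $\beta,\gamma,r$ to vary with $n$. Here $\beta,\gamma\in(0,1)$ and $r>0$ are arbitrary but fixed, $f$ is a contraction, and we always assume:

**(W)** $\{\alpha_n\}\subset(0,1)$ is nonincreasing, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

We call $(A,B,S,\{e_n\})$ *admissible data* if:

- $A$ is $\alpha$-inverse-strongly monotone with $r<2\alpha$;
- $B$ is maximal monotone with $\operatorname{Dom}(B)\subset C$;
- $S$ is $\kappa$-strictly pseudocontractive with $\kappa\le\gamma$;
- $\Omega\ne\emptyset$ and $\sum\|e_n\|<\infty$.

They are *minimization data* if, in addition, $S=I$, $A$ has a potential $\phi$, and $B=\partial\psi$ for a proper lower semicontinuous convex $\psi$. In that case we put $\Phi=\phi+\psi$.

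If the viscosity term is removed, the usual Fejér estimate gives
$$\sum_n\big(\|z_n-y_n\|^2+\|y_n-Sy_n\|^2\big)<\infty\tag{1.2}$$
and, for minimization data,
$$\sum_n\big(\Phi(y_n)-\min\Phi\big)<\infty.\tag{1.3}$$
See [2] for the analogue of (1.3) for gradient methods and its sharpness. The iterates may then converge only weakly [3].

The viscosity term, which goes back to Halpern [4] and Moudafi [5], forces strong convergence. One reason given in [1] for wanting this is Güler's observation [3] that strong convergence improves the decay of function values. However, the Fejér estimate now bounds the partial sums in (1.2) and (1.3) only by a multiple of $1+\alpha_0+\dots+\alpha_n$, which tends to infinity. This raises the following question.

*For which weights and which contractions does (1.1) retain (1.2) and (1.3)?*

The closest results we know concern rates. For weights of the form $c/n$, Sabach and Shtern [6] and Lieder [7] obtained $O(1/n)$ bounds on fixed point residuals, and [6] also bounds objective gaps by $O(1/n)$. Such bounds make the terms of (1.2) and (1.3) of order $1/n$, which does not give convergence. For a constant anchor and the weights $1/(n+2)$, the Lyapunov analysis of Halpern's iteration also bounds a weighted sum of squared increments of the residual [8]. That argument is tied to the form of the weights. Further rates for Tikhonov-type methods appear in [9, 10]. As for the contraction, Suzuki [11] showed that convergence of viscosity schemes follows from the case of a constant anchor.

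In this paper we prove that (1.2) and (1.3) hold whenever $\alpha_n=O(1/n)$ and $f$ is a gradient. When $C=H$ is infinite-dimensional and $f$ is affine, these two conditions are also necessary. In particular, Suzuki's reduction does not extend to summability. We do not treat nonmonotone weights, and we do not decide the case of a nonaffine, nongradient contraction with $\alpha_n=O(1/n)$.

Comparing iterates with Browder's regularization path [12] is a standard device; see [10, 13]. Our proof makes two such comparisons, on opposite sides of the current weight, so that their nonsummable terms cancel. The counterexample uses the fact, familiar from rough path theory [14], that small fast circles can enclose much area. Related constructions occur for vertical curves in the Heisenberg group [15].

Section 2 contains the main theorems. Section 3 applies them to convex minimization and variational inequalities. We need the following lemmas.

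**Lemma 1.1** [1, Theorem 2.1] *For admissible data, the sequence $\{x_n\}$ in (1.1) converges strongly to the unique point $\bar x=\operatorname{Proj}_\Omega f(\bar x)$.*

**Lemma 1.2** [16] *If $S$ is $\kappa$-strictly pseudocontractive and $\kappa\le\gamma<1$, then $T=\gamma I+(1-\gamma)S$ is nonexpansive.*

**Lemma 1.3** [17] *An $L$-Lipschitz gradient of a convex function on $H$ is $\frac1L$-inverse-strongly monotone.*

The next two estimates are standard. For admissible data, put
$$Y=J_r(I-rA),\qquad U=TY,\qquad R=I-U,\qquad D=\big(1-\tfrac r{2\alpha}\big)^{1/2}(I-Y).$$
Both $R$ and $D$ vanish on $\Omega$.

**Lemma 1.4** *The mapping $U$ is nonexpansive, and for $x,x'\in C$,*
$$2\langle Rx-Rx',x-x'\rangle\ge\|Rx-Rx'\|^2+\|Dx-Dx'\|^2.$$

*Proof* Let $y=Yx-Yx'$, $d=x-x'-y$ and $v=Ax-Ax'$. Monotonicity of $B$ gives
$$\langle d,y\rangle\ge r\langle v,y\rangle\ge r\alpha\|v\|^2-r\|v\|\|d\|\ge-\tfrac r{4\alpha}\|d\|^2.$$
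Hence $\|Ux-Ux'\|^2\le\|y\|^2\le\|x-x'\|^2-\|Dx-Dx'\|^2$. Expanding the left side proves the inequality. □

**Lemma 1.5** *For minimization data, $z,u\in C$, $e\in H$ and $y=J_r(z-rAz+e)$,*
$$r(\Phi(y)-\Phi(u))\le\langle z-y,z-u\rangle+\langle e,y-u\rangle-\big(1-\tfrac r{2\alpha}\big)\|z-y\|^2.$$

*Proof* Since $\phi$ is convex and $A$ is $\frac1\alpha$-Lipschitz,
$$\phi(y)-\phi(u)\le\langle Az,y-u\rangle+\tfrac1{2\alpha}\|y-z\|^2.$$
Add the subgradient inequality for $(z-y+e)/r-Az\in\partial\psi(y)$. □

## 2 Convergence analysis

We write $\lambda=1-\beta$, $\mu=1-\ell$ and $G=I-f$. The letter $M$ denotes constants that may change from line to line.

**Theorem 2.1** *Let $f:C\to C$ be a contraction that is a gradient. Let $\{\alpha_n\}$ satisfy (W) and $\sup_n n\alpha_n<\infty$. Then (1.2) holds for all admissible data, and (1.3) holds for all minimization data.*

*Proof* Let $N$ be a potential of $G$. Since $G$ is $\mu$-strongly monotone,
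$$N(y)\ge N(x)+\langle Gx,y-x\rangle+\tfrac\mu2\|y-x\|^2.\tag{2.1}$$
In particular, $N$ is bounded below. Applying (2.1) in both directions gives, for $a,t\ge0$,
$$\langle aGx-tGq,x-q\rangle\ge(a-t)(N(x)-N(q))+\tfrac\mu2(a+t)\|x-q\|^2.\tag{2.2}$$
Set
$$L_0=\sup_n(n+1)\alpha_n,\qquad L=\frac{4(L_0+2)}{\lambda\mu},\qquad t_n=\frac L{n+1}.$$

**Step 1. The regularization path.** For $t>0$, let $q_t\in C$ be the fixed point of the contraction $(U+tf)/(1+t)$, and let $q_0=\bar x$. Then $Rq_t=-tGq_t$ for all $t\ge0$. Put $h(t)=N(q_t)$. Lemma 1.4 and (2.2) give, for $0\le s<t$,
$$\|Dq_t-Dq_s\|^2+\mu(t+s)\|q_t-q_s\|^2\le2(t-s)(h(s)-h(t)).\tag{2.3}$$
So $h$ is nonincreasing and bounded. Taking $s=0$ shows that $\{q_t\}$ is bounded and that $Dq_t\to0$ as $t\to0$.

The numbers $d_k=h(2^{-k-1})-h(2^{-k})$, $k\in\mathbb Z$, are nonnegative and summable. Applying (2.3) on successive dyadic intervals, we obtain
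$$\sup_{t\le2^{-k}}\|Dq_t\|\le\sum_{j\ge k}(2^{-j}d_j)^{1/2}.$$
By the Cauchy–Schwarz inequality,
$$2^k\sup_{t\le2^{-k}}\|Dq_t\|^2\le M\sum_{j\ge k}2^{(k-j)/2}d_j,$$
and the right side is summable in $k$. At most $2^{k+1}L$ of the numbers $t_n$ lie in $(2^{-k-1},2^{-k}]$. Therefore
$$\sum_n\sup_{t\le t_n}\|Dq_t\|^2<\infty.\tag{2.4}$$

Next, $h(\alpha_n/2)-h(t_n)$ is at most the sum of those $d_k$ for which $2^{-k}>\alpha_n/2$ and $2^{-k-1}<t_n$. For fixed $k$, fewer than $2^{k+1}L$ indices $n$ meet these conditions, and each has $\alpha_n<2^{1-k}$. Hence
$$\sum_n\alpha_n\big(h(\alpha_n/2)-h(t_n)\big)\le4L\sum_kd_k<\infty.\tag{2.5}$$

**Step 2. A comparison inequality.** Put $v_n=Rz_n+\alpha_nGx_n$. Since $x_n-z_n=\alpha_nGx_n$ and $\|y_n-Yz_n\|\le\|e_n\|$, we have $\|x_{n+1}-x_n+\lambda v_n\|\le\|e_n\|$. The iterates are bounded by Lemma 1.1, so
$$\|x_{n+1}-q_t\|^2\le\|x_n-q_t\|^2-2\lambda\langle v_n,x_n-q_t\rangle+\lambda^2\|v_n\|^2+M\|e_n\|.\tag{2.6}$$
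Let $0<t\le t_n$ and $\Delta=Rz_n-Rq_t$. Then $v_n=\Delta+(\alpha_nGx_n-tGq_t)$, and the bracket has norm at most $M/(n+1)$. Lemma 1.4 gives
$$2\langle\Delta,x_n-q_t\rangle\ge\|\Delta\|^2+\|Dz_n-Dq_t\|^2-M\alpha_n\|\Delta\|.$$
Insert this and (2.2) into (2.6). The terms involving $\Delta$ add up to at most
$$-\lambda\beta\|\Delta\|^2+\frac{M\|\Delta\|}{n+1}\le-\frac{\lambda\beta}2\|\Delta\|^2+\frac M{(n+1)^2}.$$
Put $E_n=\|Rz_n\|^2+\|Dz_n\|^2$. Using $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$ and $\|Rq_t\|\le Mt$, we obtain, for all $0<t\le t_n$,
$$\begin{aligned}\|x_{n+1}-q_t\|^2\le{}&\big(1-\lambda\mu(\alpha_n+t)\big)\|x_n-q_t\|^2-\tfrac{\lambda\beta}4E_n\\&+2\lambda(\alpha_n-t)\big(h(t)-N(x_n)\big)+\xi_n.\end{aligned}\tag{2.7}$$
Here
$$\xi_n=M(n+1)^{-2}+M\|e_n\|+\sup_{s\le t_n}\|Dq_s\|^2$$
is independent of $t$, and it is summable by (2.4).

**Step 3. Comparison with $t>\alpha_n$.** We show that if $0<b_n\le\alpha_n$ and $b_{n+1}\le(1+\alpha_n)b_n$, then
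$$\sup_m\sum_{n\le m}b_n\big(h(t_n)-N(x_n)\big)<\infty.\tag{2.8}$$
Let $\sigma_n=b_n/(t_n-\alpha_n)\in(0,1)$ and $\Theta_n=\sigma_ne^{-\lambda\mu t_n}\|x_n-q_{t_n}\|^2$. Taking $t=t_n$ in (2.7) and multiplying by $\sigma_n$ gives
$$2\lambda b_n\big(h(t_n)-N(x_n)\big)\le\Theta_n-\sigma_n\|x_{n+1}-q_{t_n}\|^2+\xi_n.\tag{2.9}$$
By (2.3),
$$(n+2)\|q_{t_{n+1}}-q_{t_n}\|^2\le\tfrac2\mu\big(h(t_{n+1})-h(t_n)\big).$$
Young's inequality then yields
$$\|x_{n+1}-q_{t_{n+1}}\|^2\le\Big(1+\frac1{n+1}\Big)\|x_{n+1}-q_{t_n}\|^2+\frac2\mu\big(h(t_{n+1})-h(t_n)\big).$$
Since $\alpha_{n+1}\le\alpha_n\le t_{n+1}/2$,
$$\frac{\sigma_{n+1}}{\sigma_n}\le(1+\alpha_n)\frac{t_n-\alpha_n}{t_{n+1}-\alpha_n}\le(1+\alpha_n)\Big(1+\frac2{n+1}\Big).$$
Consequently,
$$\frac{\sigma_{n+1}}{\sigma_n}\Big(1+\frac1{n+1}\Big)e^{-\lambda\mu t_{n+1}}\le\exp\Big(\frac{L_0+3}{n+1}-\frac{4L_0+8}{n+2}\Big)\le1.$$
It follows that
$$\Theta_{n+1}\le\sigma_n\|x_{n+1}-q_{t_n}\|^2+\tfrac2\mu\big(h(t_{n+1})-h(t_n)\big).$$
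Substituting this into (2.9) and summing proves (2.8).

**Step 4. Comparison with $t<\alpha_n$.** Let $a_n=\lambda\mu\alpha_n$. For a bounded function $w$ of $t\in(0,1)$ and $n\ge-1$, define
$$\mathcal A_n[w]=\sum_{j>n}a_j\prod_{n<i<j}(1-a_i)\;w(\alpha_j/2).$$
The coefficients sum to one because $\sum a_j=\infty$. Moreover,
$$\mathcal A_{n-1}[w]=a_nw(\alpha_n/2)+(1-a_n)\mathcal A_n[w].\tag{2.10}$$
For $w=h$, this says that
$$a_n\big(\mathcal A_n[h]-h(\alpha_n/2)\big)=\mathcal A_n[h]-\mathcal A_{n-1}[h].$$
The right side telescopes. Together with (2.5), this gives
$$\sum_n\alpha_n\big(\mathcal A_n[h]-h(t_n)\big)<\infty.\tag{2.11}$$

Put $b_n=\alpha_n-\mathcal A_n[t]\in[\alpha_n/2,\alpha_n]$. By (2.10),
$$b_{n+1}-b_n\le\mathcal A_n[t]-\mathcal A_{n+1}[t]\le a_{n+1}\alpha_{n+1}/2\le\alpha_nb_n.$$
Thus (2.8) applies to $\{b_n\}$.

Let $\Psi_n=\mathcal A_{n-1}[\|x_n-q_t\|^2]$. By (2.10), $(1-a_n)\mathcal A_n[\|x_n-q_t\|^2]\le\Psi_n$. The average $\mathcal A_n$ involves only values $t\le\alpha_n/2$, at which $h(t)\ge h(t_n)$. Applying it to (2.7), we get
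$$\Psi_{n+1}+\tfrac{\lambda\beta}4E_n\le\Psi_n+2\lambda\alpha_n\big(\mathcal A_n[h]-h(t_n)\big)+2\lambda b_n\big(h(t_n)-N(x_n)\big)+\xi_n.$$
Now (2.8) and (2.11) give $\sum E_n<\infty$. Finally,
$$(1-\gamma)(I-S)Yz_n=Rz_n-(z_n-Yz_n),$$
the mapping $I-S$ is Lipschitz, and $\|y_n-Yz_n\|\le\|e_n\|$. This proves (1.2).

**Step 5. Objective gaps.** For minimization data, $U=Y$ and $Yq_t=q_t+tGq_t$. Put $\varphi(t)=\Phi(Yq_t)-\min\Phi$, so that $\varphi(0)=0$. For $0\le s<t$, Lemma 1.5 and (2.1) give
$$r(\varphi(t)-\varphi(s))\le\langle Rq_t,q_t-Yq_s\rangle\le t\big(h(s)-h(t)\big)+Mt^2.$$
Thus $\varphi(t)\to0$ as $t\to0$, and
$$r\sup_{t\le2^{-k}}\varphi(t)\le\sum_{j\ge k}(2^{-j}d_j+M4^{-j}).$$
The counting argument used for (2.4) now gives $\sum_n\sup_{t\le t_n}\varphi(t)<\infty$.

For $t\le t_n$, Lemma 1.5 also gives
$$r\big(\Phi(y_n)-\Phi(Yq_t)\big)\le\langle Rz_n,x_n-q_t\rangle+M\big(E_n+(n+1)^{-2}+\|e_n\|\big).$$
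Combining this with (2.6) and (2.1), we find a summable sequence $\xi_n'$, independent of $t$, such that
$$\begin{aligned}\|x_{n+1}-q_t\|^2\le{}&(1-a_n)\|x_n-q_t\|^2-2\lambda r\big(\Phi(y_n)-\min\Phi\big)\\&+2\lambda\alpha_n\big(h(t)-N(x_n)\big)+\xi_n'.\end{aligned}$$
Apply $\mathcal A_n$ and sum over $n$. Then (1.3) follows from (2.11) and from (2.8) with $b_n=\alpha_n$. □

We turn to the necessity of the hypotheses.

**Theorem 2.2** *Let $C=H$ be infinite-dimensional, let $f$ be a contraction, let $\{\alpha_n\}$ satisfy (W), and let $x_0\in H$. Assume one of the following:*

(i) $\sup_n n\alpha_n=\infty$;

(ii) *$f(x)=Qx+c$, with $Q$ linear and $Q\ne Q^*$.*

*Then there are admissible data with $\sum\|y_n-Sy_n\|^2=\infty$, and there are minimization data for which (1.3) fails. Both have $e_n=0$. In case (i), the minimization data can be chosen so that $\limsup_n n(\Phi(y_n)-\min\Phi)=\infty$.*

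*Proof* The statement is invariant under translations. After a translation, we shall find an orthonormal family $\{u_i,u_i':i\ge1\}$ and closed convex sets $K_i$ with the following properties.

(a) The sets $K_1\supset K_2\supset\cdots$ lie in $V=\{u_i':i\ge1\}^\perp$ and have a common point. Also $K_{i+1}\perp u_i$.

(b) Let $p_i$ be the fixed point of $\operatorname{Proj}_{K_i}f$, and let $\rho_i=|\langle p_i,u_i\rangle|$. In case (i), infinitely many $\rho_i$ are nonzero. In case (ii), $\sum\rho_i^2=\infty$.

**Step 1. The sets in case (i).** Translate so that $f(0)\ne0$, and choose the family with $\langle f(0),u_i\rangle\ne0$ for every $i$. Let $K_i=\overline{\operatorname{span}}\{u_j:j\ge i\}$.

If $\rho_i=0$, then $p_i\in K_{i+1}$, and hence $p_{i+1}=p_i$. If this happened for all $i\ge k$, we would have $p_k\in\bigcap K_i=\{0\}$. Then $\operatorname{Proj}_{K_k}f(0)=0$, a contradiction.

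**Step 2. The sets in case (ii).** Translate so that $f(0)=0$. Then $G$ is linear. Put
$$N(x)=\tfrac12\langle Gx,x\rangle,\qquad\omega(x,y)=\tfrac12\big(\langle Gx,y\rangle-\langle Gy,x\rangle\big).$$
We have $\frac\mu2\|x\|^2\le N(x)\le\|x\|^2$ and
$$\langle Gx,y-x\rangle=N(y)-N(x)+\omega(x,y)-N(y-x).\tag{2.12}$$
Since $Q\ne Q^*$, there are $v_1,v_2$ with $\omega(v_1,v_2)=1$. Choose unit vectors $u_0,u_1,u_1',u_2,u_2',\dots$ successively. Each new vector is taken orthogonal to $x$, $Gx$ and $G^*x$, where $x$ ranges over $v_1,v_2$ and the vectors already chosen.

With $\nu_k=4^{k^2}$ for $k\ge1$, define
$$w_k(t)=\nu_k^{-1/2}\big(\cos(\nu_kt)v_1+\sin(\nu_kt)v_2\big),\qquad w=\sum_kw_k,$$
$$\chi(t)=\sum_{j<k}\omega(w_j(t),w_k(t)),\qquad g(\tau)=\sum_k\min\{\tau,\nu_k^{-1}\}.$$
The function $g$ is increasing, $g(\tau)\le\sqrt\tau$, and $g(\tau)/\tau\to\infty$ as $\tau\to0$.

Let $0\le s<t\le1$ and $\tau=t-s$. Bilinearity gives
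$$\begin{aligned}\omega(w(s),w(t))-\chi(t)+\chi(s)={}&\sum_k\frac{\sin(\nu_k\tau)}{\nu_k}\\&-\sum_{j<k}\omega\big(w_j(t)-w_j(s),\,w_k(t)+w_k(s)\big).\end{aligned}\tag{2.13}$$
The double sum has absolute value at most $M\tau\sum_{j<k}2^{j^2-k^2}\le M\tau$. The single sum has absolute value at most $g(\tau)$. It is also at least
$$\tfrac12g(\tau)-\tfrac32\sum_{\nu_k\tau>1}\nu_k^{-1}\ge\tfrac12g(\tau)-3\tau.$$
Summing geometric series on either side of $\nu_k=1/\tau$ gives
$$\|w(t)-w(s)\|\le M\sum_k\min\{\nu_k^{1/2}\tau,\nu_k^{-1/2}\}\le M\sqrt\tau.$$
Since $\omega(w(s),w(t))=\omega(w(s),w(t)-w(s))$, identity (2.13) also yields $|\chi(t)-\chi(s)|\le M\sqrt\tau$. Fix $M_0$ such that
$$\|w(t)-w(s)\|^2\le M_0\tau,\qquad\omega(w(s),w(t))-\chi(t)+\chi(s)\ge\tfrac12g(\tau)-M_0\tau.\tag{2.14}$$

Choose a nonincreasing positive sequence $\tau_i$ with $\sum\tau_i=1$ and $\sum g(\tau_i)=\infty$. For example, let its $l$th block consist of equal terms with total $2^{-l}$, small enough that $g(\tau_i)\ge2^l\tau_i$. Put $s_i=\sum_{j<i}\tau_j$ and $\rho_i=\frac12\sqrt{g(\tau_i)}$, and define
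$$\zeta_i=(2M_0+1)s_i-\chi(s_i)-N(w(s_i))-\rho_i^2N(u_i).$$
For $i<j$ and $\tau=s_j-s_i$, we have $\rho_j^2\le\rho_i^2\le g(\tau)/4$. Hence $|\zeta_j-\zeta_i|\le M\sqrt\tau$. For a sufficiently large constant $Z$, the numbers $c_i=\sqrt{(Z+\zeta_i)/N(u_0)}$ are therefore well defined and satisfy
$$N(u_0)(c_j-c_i)^2\le\tau\qquad\text{for all }i<j.$$

Set $p_i=w(s_i)+\rho_iu_i+c_iu_0$. This sequence converges. The orthogonality relations give, for $i<j$,
$$N(p_i)=Z+(2M_0+1)s_i-\chi(s_i),\qquad\omega(p_i,p_j)=\omega(w(s_i),w(s_j)),$$
$$N(p_j-p_i)\le M_0\tau+\tfrac12g(\tau)+\tau.$$
By (2.12) and (2.14), it follows that $\langle Gp_i,p_j-p_i\rangle\ge0$ whenever $i<j$. Thus $p_i=\operatorname{Proj}_{K_i}f(p_i)$ for $K_i=\overline{\operatorname{conv}}\{p_j:j\ge i\}$. These sets satisfy (a) and (b).

**Step 3. The operators.** Let $P=\operatorname{Proj}_V$. For parameters $0\le\theta_i\le\frac12$ and $0\le\eta_i\le2^{-i-2}$, define
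$$\phi_0(z)=\frac12\sum_i\langle z,u_i'+\theta_iu_i\rangle^2+\frac12\sum_i\eta_i\operatorname{dist}(Pz,K_i)^2.$$
This convex function vanishes on $\bigcap K_i$ and has a $\frac32$-Lipschitz gradient. By Lemma 1.3, $A=\nabla\phi_0/r$ is $\frac{2r}3$-inverse-strongly monotone. With $e_n=0$, consider two choices:

- **(I)** $S=I$, and $B$ is the normal cone operator of $V$.
- **(II)** $S=I-(I-P)/(1-\gamma)$ and $B=0$.

The first gives minimization data with $\min\Phi=0$. The second is admissible with $\kappa=\gamma$. Both have $U=P(I-\nabla\phi_0)$, so they generate the same $x_n$ and $z_n$. In both cases $\Omega=\{z\in V:\phi_0(z)=0\}$.

In (I) we have $y_n=Uz_n\in V$. In (II) we have $\langle y_n,u_i'\rangle=-\theta_i\langle z_n,u_i\rangle$. Therefore
$$\begin{aligned}&\text{(I)}&2r\Phi(y_n)&\ge\sum_i\theta_i^2\langle Uz_n,u_i\rangle^2,\\&\text{(II)}&(1-\gamma)^2\|y_n-Sy_n\|^2&=\sum_i\theta_i^2\langle z_n,u_i\rangle^2.\end{aligned}\tag{2.15}$$
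Call $n$ *good for $k$* if both $|\langle z_n,u_k\rangle|$ and $|\langle Uz_n,u_k\rangle|$ exceed $\rho_k/2$.

**Step 4. Choice of the parameters.** We choose $\eta_1,\theta_1,\eta_2,\theta_2,\dots$ in this order, with every $\eta_i>0$.

Suppose the choices up to $\eta_k$ have been made, and temporarily set all later parameters to zero. Then $\Omega=K_k$. By Lemma 1.1, $z_n\to p_k$ and $Uz_n\to p_k$.

If $\rho_k=0$, take $\theta_k=0$. Otherwise, choose $n_0$ such that $z_n$ and $Uz_n$ are within $\rho_k/8$ of $p_k$ for $n\ge n_0$. Use a superscript $\theta$ for the objects obtained by setting $\theta_k=\theta$. Then
$$U^\theta z-Uz=-\theta\langle z,u_k'+\theta u_k\rangle u_k.$$
Since $U$ maps into $V$, we have $\langle x_n,u_k'\rangle=\beta^n\langle x_0,u_k'\rangle$. Hence
$$\|U^\theta z_n-Uz_n\|\le M\theta(\alpha_n+\beta^n)+2\rho_k\theta^2.\tag{2.16}$$
Here $M$ may depend on the earlier choices but not on $\theta$, and the finitely many indices $n<n_0$ are absorbed in $M\theta\beta^n$.

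The distances $\delta_n=\|x_n^\theta-x_n\|$ satisfy $\delta_0=0$ and
$$\delta_{n+1}\le(1-\lambda\mu\alpha_n)\delta_n+\lambda M\theta(\alpha_n+\beta^n)+2\lambda\rho_k\theta^2.$$
Estimate the three forcing terms separately. Since $\alpha_n\ge\alpha_m$ for $n\le m$, we get
$$\delta_n\le M\theta+2\rho_k\theta^2\min\{m,(\mu\alpha_m)^{-1}\},\qquad n\le m.$$
Now take
$$\theta^2=\tfrac1{16}\max\{m^{-1},\mu\alpha_m\},$$
which tends to zero as $m\to\infty$. Then $\delta_n\le M\theta+\rho_k/8$ for $n\le m$. By (2.16) and nonexpansiveness, both $z_n^\theta$ and $U^\theta z_n^\theta$ are within $\rho_k/4+M\theta$ of $p_k$ for $n_0\le n\le m$.

For all large $m$, every index in $[m/2,m]$ is therefore good for $k$. Fix such an $m=m_k$ and the corresponding $\theta_k$. We have
$$m_k\theta_k^2\rho_k^2=\tfrac1{16}\rho_k^2\max\{1,\mu m_k\alpha_{m_k}\}\ge\tfrac1{16}\rho_k^2.\tag{2.17}$$
In case (i), choose $m_k$ so that this quantity is also at least $k$.

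Changing the later parameters from zero changes $\nabla\phi_0(z)$ by at most
$$M(1+\|z\|)\Big(\sup_{i>k}\theta_i+\sum_{i>k}\eta_i\Big).$$
Goodness of the indices in $[m_k/2,m_k]$ consists of finitely many strict inequalities. It therefore persists if all later parameters are sufficiently small. The construction permits arbitrarily small choices, so we can preserve these inequalities at every stage.

For the final parameters, each right side in (2.15) has sum over $n$ at least
$$\frac18\sum_{k:\rho_k\ne0}m_k\theta_k^2\rho_k^2.$$
This is infinite by (b) and the choice of $m_k$ in (2.17). In case (i), the data (I) also satisfy $m_k\Phi(y_{m_k})\ge k/(8r)$ for infinitely many $k$. □

**Corollary 2.3** *Let $C=H$ be infinite-dimensional, let $f(x)=Qx+c$ with $\|Q\|<1$, let $\{\alpha_n\}$ satisfy (W), and let $x_0\in H$. The following are equivalent:*

(a) *(1.2) holds for all admissible data;*

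(b) *(1.3) holds for all minimization data;*

(c) *$Q=Q^*$ and $\alpha_n=O(1/n)$.*

**Remark 2.4** It matters that (1.2) measures the two residuals separately. For $e_n=0$ and any contraction,
$$\|x_{n+2}-x_{n+1}\|\le(1-\lambda\mu\alpha_{n+1})\|x_{n+1}-x_n\|+M(\alpha_n-\alpha_{n+1}),\tag{2.18}$$
$$\lambda Rz_n=x_n-x_{n+1}-\lambda\alpha_nGx_n.\tag{2.19}$$
Take $\alpha_n=(n+2)^{-s}$ with $\frac12<s<1$. Since $\alpha_n-\alpha_{n+1}=o(\alpha_n\alpha_{n+1})$, induction in (2.18) gives $\|x_{n+1}-x_n\|=O(\alpha_n)$. So the combined residual $Rz_n$ is always square-summable. By Theorem 2.2, its two parts need not be.

## 3 Applications

We first consider convex minimization. If $f$ is a gradient, the limit $\bar x$ minimizes the potential of $I-f$ over the solution set. Thus (1.1) solves a bilevel problem of the kind studied in [6]. The next result identifies the weights for which the rate $o(1/n)$ in Güler's observation holds.

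**Theorem 3.1** *Let $f:C\to C$ be a contraction that is a gradient, and let $\{\alpha_n\}$ satisfy (W). If $\alpha_n=O(1/n)$, then for all minimization data with $e_n=0$ we have $y_n\to\bar x$ strongly, (1.3) holds, and*
$$\|z_n-y_n\|=O(1/n),\qquad\Phi(y_n)-\min\Phi=o(1/n).$$
*If $C=H$ is infinite-dimensional and $\sup_n n\alpha_n=\infty$, then even $\Phi(y_n)-\min\Phi=O(1/n)$ fails for some such data.*

*Proof* The last assertion is contained in Theorem 2.2. Assume $\alpha_n=O(1/n)$. Lemma 1.1 and Theorem 2.1 give strong convergence and (1.3).

Define $\hat x_0=\bar x$ and $\hat x_{n+1}=\beta\hat x_n+\lambda y_n$, and put $c_n=\Phi(\hat x_n)-\min\Phi$. By convexity,
$$c_{n+1}\le\beta c_n+\lambda(\Phi(y_n)-\min\Phi),$$
so $\sum c_n<\infty$. Since $x_n-\hat x_n=\beta^n(x_0-\bar x)$, we have $\|z_n-\hat x_n\|\le M/(n+1)$. Lemma 1.5 with $u=\hat x_n$ and Young's inequality give a constant $\epsilon>0$ such that
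$$c_{n+1}\le c_n-\epsilon\|Rz_n\|^2+M(n+1)^{-2}.$$

For each $n\ge1$, some $m\in[n,2n]$ has $c_m\le M/n$. Summing the last inequality from $m$ to $3n$ shows that $\|Rz_k\|\le M/n$ for some $k\in[2n,3n]$. By (2.18) and (2.19), $\|Rz_j\|\le M/n$ for all $j\ge3n$. Hence $\|z_n-y_n\|=\|Rz_n\|=O(1/n)$.

Finally, Lemma 1.5 with $u=\bar x$ gives
$$r(\Phi(y_n)-\min\Phi)\le\|Rz_n\|\|z_n-\bar x\|=o(1/n).$$
This completes the proof. □

Next, let $VI(C,A)$ be the set of $x\in C$ such that $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

**Corollary 3.2** *Let $A$ be $\alpha$-inverse-strongly monotone with $r<2\alpha$, and let $S$ be $\kappa$-strictly pseudocontractive with $\kappa\le\gamma$. Assume $F(S)\cap VI(C,A)\ne\emptyset$ and $\sum\|e_n\|<\infty$. Let $f$ and $\{\alpha_n\}$ be as in Theorem 2.1, and run (1.1) with $J_r=\operatorname{Proj}_C$. Then $\{y_n\}$ converges strongly to a point of $F(S)\cap VI(C,A)$, and the numbers*
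$$\varrho_n=\|y_n-\operatorname{Proj}_C(y_n-rAy_n)\|+\|y_n-Sy_n\|$$
*satisfy $\sum\varrho_n^2<\infty$ and $\min_{k\le n}\varrho_k=o(n^{-1/2})$.*

*Proof* Take $B$ to be the normal cone operator of $C$, so that $(A+B)^{-1}(0)=VI(C,A)$. Since $Y$ is nonexpansive,
$$\|y_n-Yy_n\|\le\|e_n\|+\|z_n-y_n\|.$$
Apply Lemma 1.1 and Theorem 2.1. The last claim follows by summing $\varrho_k^2$ over $n/2\le k\le n$. □
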